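# RANDOMIZED EIGENSOLVERS FOR NONLINEAR HERMITIAN EIGENPROBLEMS WITH VARIATIONAL CHARACTERIZATIONS. NEARLY MATRIX MULTIPLICATION TIME WITHOUT ANALYTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical methods for all eigenvalues of a nonlinear Hermitian eigenproblem $T(\lambda)v=0$ with a variational principle factor at least one matrix per eigenvalue. We show that all eigenpairs together cost little more than one factorization. Let $T$ have order $n$, be Lipschitz continuous and of definite type, and be a combination of $N$ fixed matrices. A randomized algorithm computes all eigenpairs to residual $\epsilon$ in $Nn^\omega$ exact arithmetic operations, up to polylogarithmic factors, where $n^\omega$ is the cost of a matrix product. Neither analyticity nor monotonicity is assumed. Suppose that, in addition, $\|T(\mu)\|\le1$ and all but $q$ eigenvalues of each matrix $T(\mu)$ are at most $-\gamma$. Then, up to such factors, $\gamma^{-1/2}$ block iterations of width $q$ suffice, each with overhead $nq^{\omega-1}$. Without the assumption of definite type, an algorithm that accesses $T$ only through matrix-vector products needs on the order of $n^2$ of them.

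**AMS subject classifications.** 65F15, 65F08, 65Y20, 15A18, 15A22.

## 1. Introduction.

Hermitian eigenproblems $T(\lambda)v=0$ that depend nonlinearly on $\lambda$ describe damped and gyroscopic vibrations, fluid-solid interaction and quantum dots, among other systems [13]. On an interval of definite type their eigenvalues obey the same min-max principle as those of a Hermitian matrix. It is natural to ask whether this principle also makes them as cheap to compute.

Szyld and Xue [19] extended preconditioned conjugate gradient (PCG) eigensolvers to this class and identified what goes wrong when many eigenvalues are wanted. The eigenvectors are orthogonal only in a scalar product that is not bilinear, so converged vectors cannot be removed by orthogonalization. They are kept in a dense projected problem, which is again nonlinear. By the count in [19], this raises the arithmetic for $p$ eigenvalues from order $p^2$ to order $p^4$. The sequel [18] turns to interior eigensolvers to avoid this growth.

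The difficulty is already present in the dense problem. Let $O(n^\omega)$ be the cost of multiplying matrices of order $n$. A linear eigenproblem can be solved in nearly that time [1, 5, 16]. In the nonlinear case, safeguarded iteration [13] and bisection on the inertia [22] solve a new dense problem for each eigenvalue, which gives $n^{\omega+1}$ operations. One can do better for polynomial, rational and analytic problems by linearization, approximation or contour integration [2, 7]; see [12, 17] for recent analyses. These methods rely on analytic structure, which the variational principle does not provide. Even an increasing scalar Lipschitz function needs on the order of $1/\epsilon$ samples for a uniform approximation with error $\epsilon$. For Lipschitz problems of definite type at high accuracy, we know of no published bound below $n^{\omega+1}$.

In this paper, we remove the extra factor $n$. Let $T$ be Lipschitz continuous and of definite type. We show that all eigenpairs can be computed to residual $\epsilon$ from polylogarithmically many block residual evaluations of nearly linear width, with nearly $n^\omega$ further operations (Theorem 4.4). If $T$ is a combination of a fixed number of matrices, nearly $n^\omega$ is the total cost. For large problems with a known uniform gap after the $q$ largest eigenvalues of $T(\mu)$, we obtain a block eigensolver with the square-root iteration count of conjugate gradients. Its overhead per iteration is nearly $nq^{\omega-1}$, the cost of one orthogonalization (Theorem 5.2). The algorithms are randomized, need no initial approximation, and are analyzed in exact arithmetic.

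Our starting point is the variable indefinite preconditioning of [19, Section 4.3], where a new factorization is computed as the iteration moves through the spectrum. We show that low-rank corrections can replace these factorizations, and that their ranks add up to nearly $n$ over the whole spectrum.

Several tools come from elsewhere. Amortized low-rank updating of positive definite matrices is familiar from interior point methods [10, 14, 21]. We also use absolute value preconditioning [20], randomized subspace iteration [8], and a chain of decreasing regularizations, as in [11]. What is new is the rank bound for indefinite matrices that pass through $n$ singularities, its derivation from the variational structure alone, and an algorithm that computes many corrections at once.

Section 2 describes the problem and the model of computation. Section 3 proves the rank bound, and Section 4 gives the algorithm and the main theorem. Large problems are treated in Section 5 and lower bounds in Section 6. Section 7 concludes. Three technical proofs are deferred to the Appendix.

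## 2. Problem description and a hidden monotonicity.

For a Hermitian matrix $A$, we write $\theta_1(A)\ge\dots\ge\theta_n(A)$ for its eigenvalues and put $|A|=(A^2)^{1/2}$. Matrix inequalities refer to the Loewner order. The spectral and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. We scale the interval of interest to $[0,1]$.

**Definition 2.1.** *A continuous Hermitian function $T:[0,1]\to\mathbb C^{n\times n}$ is of* positive type *if, for all $x\ne0$ and $\mu<\nu$,*
$$x^*T(\mu)x\ge0\quad\Longrightarrow\quad x^*T(\nu)x>0. \tag{2.1}$$
*It is of* definite type *if $T$ or $-T$ is of positive type.*

It is enough to consider positive type. Then $x^*T(\cdot)x$ has at most one zero, the Rayleigh functional $\rho(x)$. By the Courant–Fischer theorem, $\theta_j(T(\cdot))$ also has at most one zero, the $j$-th eigenvalue $\lambda_j$. This zero exists for $j$ in
$$\mathcal I=\{j:\ \theta_j(T(0))\le0\le\theta_j(T(1))\}.$$
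In [19], $T(0)<0<T(1)$ and $\mathcal I=\{1,\dots,n\}$. Our definition also covers subintervals, and Rayleigh functionals that are not defined everywhere. We assume throughout that, for a known $\Lambda\ge1$,
$$\|T(\mu)\|\le1,\qquad \|T(\mu)-T(\nu)\|\le\Lambda|\mu-\nu|. \tag{2.2}$$

A *block product of width $b$* takes pairs $(\mu_1,y_1),\dots,(\mu_b,y_b)$ and returns the vectors $T(\mu_i)y_i$. This is the residual evaluation in one step of a block PCG method, and it is our only access to $T$. For a problem in *split form*,
$$T(\mu)=\sum_{l=1}^N f_l(\mu)T_l, \tag{2.3}$$
the block product equals $\sum_l T_l\,[y_1\cdots y_b]\operatorname{diag}(f_l(\mu_i))$ and takes $N$ matrix multiplications.

Arithmetic is exact. Comparisons, square roots, and Gaussian or uniform samples have unit cost. We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. A product whose three dimensions are $n$, $a\le2n$ and $b$ then costs $O(n(a+b)^{\omega-1})$.

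Inversion and the selection of a column basis take $O(n^\omega)$ operations [4, 9]. So does recursive Cholesky factorization, which either factors a Hermitian $M$ or finds $x\ne0$ with $x^*Mx\le0$. The same holds for the inertia of a nonsingular Hermitian matrix: after a Gaussian congruence its leading minors are almost surely nonzero, so recursive $LDL^*$ factorization applies. Tall matrices are handled through their Gram matrices.

The tolerance is $\epsilon$ and the failure probability is $\xi$, both in $(0,\frac12)$. The symbol $\widetilde O$ hides an absolute constant and a fixed power of $L=\log(n\Lambda/(\epsilon\xi))$.

A function of positive type need not be monotone. The following proposition gives a substitute.

**Proposition 2.2.** *Let $T$ be of positive type with $\|T\|\le1$. Let $\alpha<\beta$ and $\epsilon_1>0$. Suppose that $u^*T(\alpha)u\ge\epsilon_1$ for a unit vector $u$, and that $\theta_n(T(\beta))\le-\epsilon_1$. On $[\alpha,\beta]$ define*
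$$g(\mu)=u^*T(\mu)u,\qquad B(\mu)=T(\mu)/g(\mu),\qquad \chi(\mu)=-\theta_n(B(\mu)).$$
*Then $\|B\|\le\epsilon_1^{-2}$, and $\chi$ is nonincreasing with values in $[\epsilon_1,\epsilon_1^{-1}]$. Moreover, for all $\mu<\nu$,*
$$B(\nu)\ge c\,B(\mu)\quad\text{for some } c\in[\chi(\nu)/\chi(\mu),\,1]. \tag{2.4}$$

*Proof.* By (2.1), both $g$ and $\chi$ are positive on $[\alpha,\beta]$. We use the S-lemma [15]: if a real quadratic form $q_1$ takes a positive value, and a quadratic form $q_2$ is nonnegative wherever $q_1$ is, then $q_2\ge cq_1$ for some $c\ge0$. Applied on $\mathbb C^n=\mathbb R^{2n}$, it gives $B(\nu)\ge cB(\mu)$.

Testing with $u$ gives $c\le1$. Comparing smallest eigenvalues gives $\chi(\nu)\le c\chi(\mu)$. This proves (2.4) and the monotonicity of $\chi$. Clearly $\chi(\alpha)\le\epsilon_1^{-1}$ and $\chi(\beta)\ge\epsilon_1$. Finally, (2.4) with $\nu=\beta$ gives
$$\theta_1(B(\mu))\le\chi(\mu)\,\frac{\theta_1(T(\beta))}{|\theta_n(T(\beta))|}\le\epsilon_1^{-2}.\qquad\square$$

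## 3. Variable indefinite preconditioning along the spectrum.

In this section, we bound the rank of the correction that turns a preconditioner at one point into a preconditioner at another.

### 3.1. A weight for indefinite matrices.

Fix an integer $m\ge1$, and put $h=2^{-m}$ and $\Gamma=7m$. For Hermitian $A$ and $0\le t\le m$, let
$$W_t(A)=I+\sum_{k=1}^t2^{-k}(A^2+4^{-k}I)^{-1}=I+\sum_{k=1}^t\operatorname{Im}\,(A-\mathrm i2^{-k}I)^{-1}, \tag{3.1}$$
and write $W(A)=W_m(A)$. For $\|A\|\le1$, this weight is comparable to $(|A|+hI)^{-1}$. Since it consists of resolvents, it is easy to update.

For a positive definite $W$, put $\|E\|_W=\|W^{1/2}EW^{1/2}\|$. We regard $P$ as a good preconditioner for $A$ if $\|A-P\|_{W(A)}$ is small. We often use the following fact: if $W\le cW'$, then each singular value of $W^{1/2}EW^{1/2}$ is at most $c$ times the corresponding one for $W'$.

**Lemma 3.1.** *Let $A$ and $Q$ be Hermitian, and let $0\le t\le m$.*

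(i) *$I\le W_t(A)\le W(A)\le(2/h)I$, and $W_{t+1}(A)\le3W_t(A)$ if $t<m$.*

(ii) *$W(A)^{-1}\le\frac52(|A|+hI)$. If $\|A\|\le1$, then $|A|\le5W(A)^{-1}$.*

(iii) *Along a differentiable Hermitian path $A_s$, the weight $W=W_t(A_s)$ satisfies*
$$\|W^{-1/2}\dot WW^{-1/2}\|\le\Gamma\,\|W^{1/2}\dot A_sW^{1/2}\|,$$
*and the same inequality holds in the trace norm.*

(iv) *If $\|A-Q\|_{W_t(A)}\le d\le1/(4\Gamma)$, then $e^{-2\Gamma d}W_t(A)\le W_t(Q)\le e^{2\Gamma d}W_t(A)$.*

*Proof.* See the Appendix. □

### 3.2. Distance and the rank of a correction.

**Definition 3.2.** *The distance $\operatorname{dist}(A,A')$ is the infimum of*
$$\int\|W(A_s)^{1/2}\dot A_sW(A_s)^{1/2}\|_1\,ds$$
*over all polygonal Hermitian paths from $A$ to $A'$.*

This distance is symmetric and obeys the triangle inequality. By Lemma 3.1(i),
$$\operatorname{dist}(A,A')\le2n\|A-A'\|/h. \tag{3.2}$$
Under (2.4), the factor $1/h$ can be replaced by a logarithm, even for the length of the whole path.

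**Theorem 3.3.** *Let $A(\cdot)$ be Hermitian of order $n$ on $[\alpha,\beta]$, with $\|A\|\le1$. Suppose that $A(\cdot)$ satisfies (2.4) for some function $\chi$ with values in $[\epsilon_1,\epsilon_1^{-1}]$. Then, for all $\mu_0<\dots<\mu_k$ in $[\alpha,\beta]$,*
$$\sum_{i=1}^k\operatorname{dist}\big(A(\mu_{i-1}),A(\mu_i)\big)\le n\big(2+\pi m+20\ln(1/\epsilon_1)\big).$$

*Proof.* Define
$$\Phi(A)=\operatorname{tr}A+\sum_{l=1}^m\operatorname{tr}\arctan(2^lA).$$
Its derivative in the direction $\dot A$ is $\operatorname{tr}(W(A)\dot A)$. For $\|A\|\le1$ we have $|\Phi(A)|\le n(1+\pi m/2)$.

Let $\mu<\nu$, and take $c$ from (2.4). For $0\le s\le1$, put
$$A_s=(1-s)A(\mu)+sA(\nu),\qquad a_s=\frac{1-c}{1-s(1-c)}\ge0 .$$
Then $\int_0^1a_s\,ds=\ln(1/c)$, and
$$\dot A_s+a_sA_s=\frac{A(\nu)-cA(\mu)}{1-s(1-c)}\ge0 .$$
With $W=W(A_s)$, Lemma 3.1(ii) gives $\|WA_s\|_1\le5n$. Therefore
$$\|W^{1/2}\dot A_sW^{1/2}\|_1\le\operatorname{tr}\big(W(\dot A_s+a_sA_s)\big)+a_s\|WA_s\|_1\le\frac{d}{ds}\Phi(A_s)+10na_s .$$
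Integration gives
$$\operatorname{dist}(A(\mu),A(\nu))\le\Phi(A(\nu))-\Phi(A(\mu))+10n\ln\frac{\chi(\mu)}{\chi(\nu)} .$$
These bounds telescope. □

The next theorem says that a preconditioner deteriorates in only a few directions over a short distance. In those directions the deterioration may be severe.

**Theorem 3.4.** *Let $A,A',P$ be Hermitian, let $0<d<d'\le1/\Gamma$, and suppose that $\|A-P\|_{W(A)}\le d$. Then the matrix $W(A')^{1/2}(A'-P)W(A')^{1/2}$ has at most*
$$\frac{2\operatorname{dist}(A,A')}{d'-d}$$
*singular values greater than $d'$.*

*Proof.* Take a polygonal path $A_s$ from $A$ to $A'$, and write $W=W(A_s)$. On each segment, $W^{1/2}(A_s-P)W^{1/2}$ is Hermitian and real analytic in $s$. By Rellich's theorem, it has analytic eigenvalues $e_i$ and analytic orthonormal eigenvectors $z_i$.

The vectors $y_i=W^{1/2}z_i$ satisfy $(A_s-P)y_i=e_iW^{-1}y_i$ and $y_i^*W^{-1}y_i=1$. Differentiation gives
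$$\dot e_i=z_i^*W^{1/2}\dot A_sW^{1/2}z_i+e_i\,z_i^*W^{-1/2}\dot WW^{-1/2}z_i .$$
Consider the Lipschitz function
$$\Psi(s)=\sum_i\min\{\max\{|e_i|,d\},d'\}.$$
Only indices with $|e_i|\le d'$ contribute to its derivative. Since $\sum_i|z_i^*Mz_i|\le\|M\|_1$ for every $M$, Lemma 3.1(iii) gives, almost everywhere,
$$|\dot\Psi|\le(1+d'\Gamma)\|W^{1/2}\dot A_sW^{1/2}\|_1\le2\|W^{1/2}\dot A_sW^{1/2}\|_1 .$$
At the start of the path, $\Psi=nd$. If $r$ of the $|e_i|$ exceed $d'$ at its end, then $\Psi\ge nd+r(d'-d)$ there. Taking the infimum over paths completes the proof. □

## 4. Computing all eigenpairs.

We run $K\ge1$ steps of bisection for all eigenvalues simultaneously. Each midpoint inherits the preconditioner of its left endpoint and corrects it. At each level of the bisection the intervals do not overlap, so Section 3 bounds the total rank of the corrections. The inherited errors must not grow too fast with the level, and for this purpose we set
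$$\eta=\frac1{8K},\qquad\delta=\frac{\eta}{24\Gamma},\qquad d_k=(1+\eta)^{5k}\delta\quad(0\le k\le K). \tag{4.1}$$
Thus $\delta\le d_k\le2\delta$.

### 4.1. Low-rank corrections.

A *Gaussian matrix* has independent standard complex normal entries. We denote singular values by $\sigma_1\ge\dots\ge\sigma_n$ and put $\sigma_{n+1}=0$. The following form of the sampling bounds in [8] is sufficient for us.

**Lemma 4.1.** *Let $M\in\mathbb C^{n\times n}$, and let $\Omega$ be an $n\times b$ Gaussian matrix with $b\le n$. Let $0<\xi_1<1$ and $\kappa=3n^{3/2}/\xi_1$. With probability at least $1-\xi_1$, both of the following hold.*

(a) *$\|M^*x\|\le\kappa\,\sigma_{b+1}(M)$ for every unit vector $x\perp\operatorname{range}(M\Omega)$.*

(b) *$\|My\|\ge\kappa^{-1}\sigma_b(M)\|y\|$ for every $y\in\operatorname{range}(\Omega)$.*

*Proof.* See the Appendix. □

We call a draw of $\Omega$ *regular* if (a) and (b) hold for the matrix $M$ named in its analysis. This matrix is always determined before the draw. Let $s$ be the least integer with $(1+\eta)^s\ge\kappa(2/h)^{1/2}$. We use Jensen's inequality in the form $\|Hx\|^s\le\|H^sx\|$, for Hermitian $H$ and unit $x$.

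---

**Algorithm 1: Low-rank approximation of a Hermitian $E$, with weight $W$ and tolerance $d$**

1. For $b=1,2,4,\dots$, with last value $b=n$, do Steps 2–4.
2. Draw an $n\times b$ Gaussian matrix $\Omega$. Let $Z$ be a column basis of $(EW)^s\Omega$.
3. Put $Y=EWZ$ and $X=[Z\ \ Y]$. Define $F=XCX^*$ in factored form, where
$$C^{-1}=\begin{bmatrix}0&Z^*WZ\\ Z^*WZ&Z^*WY\end{bmatrix}.$$
4. Draw a Gaussian vector $y_0$, and put $y=((E-F)W)^sy_0$. Return $F$ if $b=n$ or if $y^*Wy\le((1+\eta)d)^{2s}\,y_0^*Wy_0$.

---

The algorithm uses $E$ and $W$ only through products. If $Z$ is empty, then $F=0$.

**Lemma 4.2.** *Let $I\le W\le(2/h)I$, and let $W^{1/2}EW^{1/2}$ have at most $r$ singular values greater than $d$. If all draws are regular, then Algorithm 1 stops with $b\le\max\{1,2r\}$, and $\|E-F\|_W\le(1+\eta)^2d$.*

*Proof.* Let $H=W^{1/2}EW^{1/2}$. Let $\Pi$ be the orthogonal projector onto the range of $W^{1/2}Z$, which is the range of $H^sW^{1/2}\Omega$. Inverting the block matrix in Step 3 gives $W^{1/2}FW^{1/2}=H\Pi+\Pi H-\Pi H\Pi$. Hence
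$$H':=W^{1/2}(E-F)W^{1/2}=(I-\Pi)H(I-\Pi).$$

Suppose that $b\ge r$ or $b=n$. Apply Lemma 4.1(a) with $M=H^sW^{1/2}$. For every unit $x$ with $\Pi x=0$,
$$\|Hx\|^s\le\|H^sx\|\le\|M^*x\|\le\kappa(2/h)^{1/2}d^s\le((1+\eta)d)^s .$$
Thus $\|H'\|\le(1+\eta)d$. Since $W^{1/2}y=H'^sW^{1/2}y_0$, the inequality in Step 4 holds.

Conversely, suppose that this inequality holds for some $b$. Lemma 4.1(b) with $M=H'^sW^{1/2}$ gives
$$\|W^{1/2}y\|\ge\kappa^{-1}\|H'\|^s\|y_0\|\ge(1+\eta)^{-s}\|H'\|^s\|W^{1/2}y_0\| .$$
Therefore $\|H'\|\le(1+\eta)^2d$. □

### 4.2. Simultaneous bisection.

To correct the preconditioner at a point $\nu$, we need the weight $W(A(\nu))$, which is not available. Step 4 below approaches it through $W_0,W_1,\dots,W_m$. Each stage supplies an accurate weight for the next.

---

**Algorithm 2: Simultaneous bisection for a Hermitian function $A(\cdot)$ on $[\alpha,\beta]$**

1. Form $P_\alpha=A(\alpha)$, and draw $\sigma$ uniformly from $[0,h]$. Assign $[\alpha,\beta]$ to every index $j=1,\dots,n$. Stop if $\alpha=\beta$.
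2. For $k=1,\dots,K$, do Steps 3–6 simultaneously for all distinct assigned intervals.
3. Let $\mu$ be the left endpoint and $\nu$ the midpoint. Set $F=0$.
4. For $t=0,\dots,m$, replace $F$ by the output of Algorithm 1 with
$$E=A(\nu)-P_\mu,\qquad W=W_t(P_\mu+F),\qquad d=(1+\eta)^2d_{k-1}.$$
5. Set $P_\nu=P_\mu+F$. Find the number $\pi_\nu$ of eigenvalues of $P_\nu$ greater than $\sigma$.
6. Among the indices of this interval, assign the left half to those with $j\le\pi_\nu$, and the right half to the others.

---

We state the properties of this algorithm for an arbitrary Hermitian function, since Section 5 applies it to one that is only approximately of definite type.

**Theorem 4.3.** *Let $A(\cdot)$ be Hermitian of order $n$ on $[\alpha,\beta]$, with $\|A\|\le1$. Let $\ell\ge n$ satisfy $\sum_i\operatorname{dist}(A(\mu_i),A(\nu_i))\le\ell$ for every family of at most $n$ nonoverlapping subintervals $[\mu_i,\nu_i]$. Put $L_0=K+m+\log(n/\xi)$. For a suitable $\xi_1$, the following hold with probability at least $1-\xi$.*

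(a) *The final interval $[\mu_j^-,\mu_j^+]$ of index $j$ satisfies $\theta_j(A(\mu_j^-))\le2h$ unless $\mu_j^-=\alpha$, and $\theta_j(A(\mu_j^+))\ge-2h$ unless $\mu_j^+=\beta$.*

(b) *Suppose that pairs $(\mu,b)$ are then chosen, with each $\mu$ among the $\mu_j^-$ and with the positive integers $b$ summing to at most $n$. For each pair one can compute $X\in\mathbb C^{n\times b}$ with orthonormal columns such that*
$$X^*|A(\mu)|X\le100\big(\sigma_{n-b+1}(A(\mu))+h\big)I .$$

(c) *The whole computation uses $O(L_0^5)$ block products of width $O(\ell mK^2)$ and $n\ell^{\omega-1}L_0^{O(1)}$ further operations.*

*Proof.* There are $O(nKm\log(2n))$ Gaussian draws, including those for (b). Take $\xi_1$ to be $\xi$ divided by this bound. Then $s=O(KL_0)$, and all draws are regular with probability at least $1-\xi$. Assume that they are.

*The preconditioners.* Give $\alpha$ level $0$, and give level $k$ to the midpoints of pass $k$. We show by induction that every point $\nu$ of level $k$ satisfies
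$$\|A(\nu)-P_\nu\|_{W(A(\nu))}\le d_k. \tag{4.2}$$
This is trivial for $k=0$. Let $k\ge1$, and abbreviate $A=A(\nu)$. Let $r_\nu$ be the number of singular values of $W(A)^{1/2}(A-P_\mu)W(A)^{1/2}$ greater than $(1+\eta)d_{k-1}$. The left endpoint $\mu$ has level below $k$, so Theorem 3.4 gives
$$r_\nu\le\frac{2\operatorname{dist}(A(\mu),A(\nu))}{\eta\delta}. \tag{4.3}$$

We claim that the weight $W$ used at stage $t$ satisfies
$$(1+\eta)^{-1}W_t(A)\le W\le(1+\eta)W_t(A). \tag{4.4}$$
For $t=0$ both weights equal $I$. Suppose that (4.4) holds at stage $t$. Then $W\le(1+\eta)W(A)$, so at most $r_\nu$ singular values of $W^{1/2}EW^{1/2}$ exceed $d$. By Lemma 4.2, the stage uses widths at most $\max\{1,2r_\nu\}$. Its output satisfies
$$\|A-P_\mu-F\|_{W_t(A)}\le(1+\eta)^3d=d_k\le2\delta .$$
For $t=m$ this is (4.2). For $t<m$, Lemma 3.1(i) bounds the same error by $6\delta$ in the weight $W_{t+1}(A)$. Since $6\delta\le1/(4\Gamma)$ and $e^{12\Gamma\delta}=e^{\eta/2}\le1+\eta$, Lemma 3.1(iv) gives (4.4) at stage $t+1$. This completes both inductions.

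*Part (a).* Write $A=A(\nu)$ and $P=P_\nu$. By (4.2) and Lemma 3.1(ii),
$$A-\tfrac14(|A|+hI)\le P\le A+\tfrac14(|A|+hI).$$
The functions $x\mapsto x\pm\frac14(|x|+h)$ are increasing, so the same inequalities hold for the $j$-th eigenvalues. Thus $\theta_j(P)>\sigma\ge0$ implies $\theta_j(A)\ge-2h$, and $\theta_j(P)\le\sigma\le h$ implies $\theta_j(A)\le2h$. Hence Step 6 preserves the property stated in (a).

*Part (b).* Let $A=A(\mu)$, $W=W(P_\mu)$ and $a=\sigma_{n-b+1}(A)+h$. By (4.2) and Lemma 3.1(iv), $\frac12W(A)\le W\le2W(A)$. Lemma 3.1(ii) then gives
$$\sigma_b(W)\ge\frac1{5a},\qquad |A|\le10W^{-1}.$$
Let $X$ be an orthonormal basis of the range of $W^s\Omega$, where $\Omega$ is $n\times b$ Gaussian. For a unit vector $x$ in this range, Lemma 4.1(b) with $M=W^s$ gives
$$x^*W^{-1}x\le\|W^{-s}x\|^{1/s}\le\kappa^{1/s}/\sigma_b(W)\le10a .$$
This proves (b).

*Part (c).* The intervals $[\mu,\nu]$ of one level do not overlap, and there are at most $n$ of them. By (4.3), the widths used at one level sum to at most
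$$S=n+\frac{4\ell}{\eta\delta}=O(\ell mK^2).$$
All midpoints of a level execute each step of Algorithm 1 together, and those that have finished wait. There are $K$ levels, $m+1$ stages, $O(\log(2n))$ widths, and $O(s)$ multiplications for each width. This gives the stated number of block products.

It remains to apply the preconditioners and the weights without forming them. Call $\mu$ the *parent* of $\nu$. Put $R_\nu(z)=(P_\nu-zI)^{-1}$ for
$$z\in\{\sigma,\ \pm\mathrm i2^{-1},\dots,\pm\mathrm i2^{-m}\}.$$
These inverses exist almost surely. Indeed, attach the Gaussian draws in advance to all dyadic points of level at most $K$. This defines finitely many matrices $P_\nu$ independently of $\sigma$, which only decides which points are visited.

With $F=XCX^*$, the Woodbury formula reads
$$R_\nu(z)=R_\mu(z)-R_\mu(z)X\big(C^{-1}+X^*R_\mu(z)X\big)^{-1}\big(R_\mu(\bar z)X\big)^*. \tag{4.5}$$
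We compute the $R_\alpha(z)$ as dense matrices, and we store the last term of (4.5) as a product of two thin factors. We do the same for the temporary corrections in Step 4. Thus each $P_\nu$ or $R_\nu(z)$ is a dense matrix belonging to $\alpha$, plus one low-rank term for $\nu$ and for each of its other ancestors.

Suppose that every midpoint of the current level has a block to be multiplied by such a sum, with $O(S)$ columns in all. At each point, we collect its own columns and those of all its descendants, and multiply them together by the term stored there. A column is collected at most once per level. If the $i$-th point of a level stores a term of width $a_i\le2n$ and collects $b_i$ columns, then $\sum_i(a_i+b_i)=O(S)$. Since $\omega-1\ge1$, that level costs
$$\sum_iO\big(n(a_i+b_i)^{\omega-1}\big)=O(nS^{\omega-1}). \tag{4.6}$$
By (3.1), applying all the weights takes $O(m)$ such passes. So does forming the blocks $R_\mu(z)X$ in (4.5). The column bases, Gram matrices, small inverses and orthonormalizations obey (4.6) as well.

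Finally, let $\operatorname{pos}(\cdot)$ count positive eigenvalues. Comparing the two Schur complements of
$$\begin{bmatrix}P_\mu-\sigma I&X\\X^*&-C^{-1}\end{bmatrix}$$
gives
$$\pi_\nu=\pi_\mu+\operatorname{pos}\big(-C^{-1}-X^*R_\mu(\sigma)X\big)-\operatorname{pos}(-C^{-1}),$$
where $\pi_\alpha=\operatorname{pos}(P_\alpha-\sigma I)$. These inertias also obey (4.6). Each of the operations above is repeated $L_0^{O(1)}$ times, which proves (c). □

### 4.3. The main theorem.

A *cluster* is a nonempty set $\mathcal C$ of indices. Given approximations $\hat\lambda_j$, we write $\hat\lambda_{\mathcal C}$ for the minimum and $\Delta_{\mathcal C}$ for the diameter of $\{\hat\lambda_j:j\in\mathcal C\}$.

**Theorem 4.4.** *Let $T$ be of positive type and satisfy (2.2). There is a randomized algorithm that, in exact arithmetic and with probability at least $1-\xi$, computes the following.*

(i) *Numbers $\hat\lambda_j\in[0,1]$ with $|\theta_j(T(\hat\lambda_j))|\le\epsilon$ for every $j\in\mathcal I$.*

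(ii) *For any disjoint clusters $\mathcal C\subset\mathcal I$, which may be chosen after (i), matrices $X_{\mathcal C}$ with $|\mathcal C|$ orthonormal columns such that*
$$\|T(\hat\lambda_{\mathcal C})X_{\mathcal C}\|\le\epsilon+10\sqrt{\Lambda\Delta_{\mathcal C}} .$$
*In particular, singleton clusters give unit vectors $\hat v_j$ with $\|T(\hat\lambda_j)\hat v_j\|\le\epsilon$.*

*The algorithm uses $O(L^5)$ block products of width $O(nL^4)$ and $\widetilde O(n^\omega)$ further operations. For the split form (2.3), its total cost is $\widetilde O(Nn^\omega)$ operations and $\widetilde O(n)$ evaluations of each $f_l$.*

*Proof.* Put $\epsilon_1=\epsilon^2/500$ and $K=\lceil\log_2(\Lambda/\epsilon_1)\rceil$. Then $T$ changes by at most $\epsilon_1$ on an interval of length $2^{-K}$.

We first remove the ends of the interval, where $T$ may be nearly semidefinite. Take $\alpha=0$ if $\theta_1(T(0))\ge\epsilon_1$. Otherwise, take $\alpha=1$ if $\theta_1(T(1))<\epsilon_1$. In the remaining case, $K$ bisection steps find $\alpha$ with $\epsilon_1\le\theta_1(T(\alpha))\le2\epsilon_1$.

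Likewise, take $\beta=1$ if $\theta_n(T(1))\le-\epsilon_1$. Otherwise, take $\beta=\alpha$ if $\theta_n(T(\alpha))>-\epsilon_1$. In the remaining case, bisection finds $\beta\ge\alpha$ with $-2\epsilon_1\le\theta_n(T(\beta))\le-\epsilon_1$.

Each test costs one block product of width $n$ and one Cholesky factorization. In all cases,
$$\theta_j(T(\alpha))\le3\epsilon_1,\qquad\theta_j(T(\beta))\ge-3\epsilon_1\qquad(j\in\mathcal I). \tag{4.7}$$

If $\alpha<\beta$, the hypotheses of Proposition 2.2 hold, and the Cholesky test at $\alpha$ supplies $u$. In this case let $A=\epsilon_1^2B$. A product with $A(\mu)$ takes two products with $T(\mu)$. If $\alpha=\beta$, let $A=T$. In both cases $\|A\|\le1$ and
$$T(\mu)=\phi(\mu)A(\mu),\qquad0<\phi(\mu)\le\epsilon_1^{-2}.$$

Choose the least $m$ with $h\le\epsilon_1^3$, so that $\phi h\le\epsilon_1$. By Theorem 3.3, Theorem 4.3 applies with $\ell=O(nL)$ and $L_0=O(L)$. This gives the cost bounds.

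By Theorem 4.3(a) and (4.7), every $j\in\mathcal I$ satisfies $\theta_j(T(\mu_j^-))\le3\epsilon_1$ and $\theta_j(T(\mu_j^+))\ge-3\epsilon_1$. With $\hat\lambda_j=\mu_j^-$, Weyl's inequality gives
$$|\theta_j(T(\hat\lambda_j))|\le4\epsilon_1\le\epsilon. \tag{4.8}$$

Let $\mu=\hat\lambda_{\mathcal C}$. By (4.8) and (2.2), $T(\mu)$ has $|\mathcal C|$ eigenvalues of modulus at most $4\epsilon_1+\Lambda\Delta_{\mathcal C}$. Take $X_{\mathcal C}$ from Theorem 4.3(b). Since $T(\mu)^2\le|T(\mu)|$,
$$\|T(\mu)X_{\mathcal C}\|^2\le\big\|X_{\mathcal C}^*|T(\mu)|X_{\mathcal C}\big\|\le100(5\epsilon_1+\Lambda\Delta_{\mathcal C})=\epsilon^2+100\Lambda\Delta_{\mathcal C}.\qquad\square$$

**Remark.** The theorem gives forward errors at a cost polylogarithmic in the condition numbers. Suppose that $\mathcal I=\{1,\dots,n\}$ and that $|\theta_j(T(\mu))|\ge\tau|\mu-\lambda_j|$ for all $j$ and $\mu$. By first-order perturbation theory and compactness, such a $\tau>0$ exists if $T$ is continuously differentiable and each $T'(\lambda_j)$ is positive definite on $\operatorname{null}T(\lambda_j)$. Then $|\hat\lambda_j-\lambda_j|\le\epsilon/\tau$.

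If distinct eigenvalues differ by at least $\Delta_0>4\epsilon/\tau$, we can identify the cluster belonging to each of them. The nonzero singular values of $T(\lambda_j)$ are at least $\tau\Delta_0$. Hence (ii) gives every eigenspace within an angle $O\big(\sqrt{\Lambda\epsilon/\tau}/(\tau\Delta_0)\big)$.

## 5. The lowest eigenpairs of large problems.

Orthogonal projection preserves (2.1)–(2.3). Theorem 4.4 therefore solves a Rayleigh–Ritz problem of order $p$ in split form with $\widetilde O(Np^\omega)$ operations. In this section, we go further and bound the cost of a complete large-scale eigensolver.

Let $[0,1]$ be the part of the interval that contains the wanted eigenvalues. If a positive definite preconditioner $GG^*$ is available in factored form, we replace $T$ by $G^{-1}TG^{-*}$, scaled to satisfy (2.2). This changes neither the type nor the eigenvalues. We assume that, for known $q<n$ and $0<\gamma\le\frac12$,
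$$\theta_{q+1}(T(\mu))\le-\gamma\qquad(0\le\mu\le1). \tag{5.1}$$
Then $\mathcal I\subset\{1,\dots,q\}$. The number $q$ plays the role of a block size, and $1/\gamma$ bounds the condition number of $T(\mu)$ after its $q$ largest eigenvalues have been removed. In this section, $\widetilde O$ also hides powers of $\log(1/\gamma)$.

**Lemma 5.1.** *Assume (2.2) and (5.1), fix $\mu$, and let $0<\epsilon_1\le\gamma/4$. With $O(\gamma^{-1/2}\log(\kappa/\epsilon_1))$ block products of width $q$, one can compute a subspace $\mathcal U_\mu$ of dimension at most $q$ that has the following properties with probability at least $1-\xi_1$.*

(a) *$x^*T(\mu)x\le-\gamma/2$ for all unit vectors $x\perp\mathcal U_\mu$.*

(b) *If $\theta_1(T(\mu))\ge0$, then some unit $u\in\mathcal U_\mu$ satisfies $u^*T(\mu)u\ge\theta_1(T(\mu))-\epsilon_1$.*

*Proof.* See the Appendix. □

**Theorem 5.2.** *Let $T$ be of positive type and satisfy (2.2) and (5.1). In exact arithmetic and with probability at least $1-\xi$, conclusions (i) and (ii) of Theorem 4.4 can be attained, with the constant $10$ replaced by $O(\gamma^{-3})$. The computation uses $\widetilde O(\gamma^{-1/2})$ block products of width $\widetilde O(q)$ and $\widetilde O(nq^{\omega-1}\gamma^{-1/2})$ further operations.*

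The algorithm need not know $\mathcal I$. It returns a candidate for every $j\le q$, and the guarantees concern $j\in\mathcal I$.

*Proof.* We construct one small subspace such that $T(\mu)$ is negative definite and well conditioned on its complement, and then apply Theorem 4.3 to the Schur complement.

Let $\epsilon_1=c_0\gamma^6\epsilon^2$, where $c_0$ is a small absolute constant, and let $K=\lceil\log_2(\Lambda/\epsilon_1)\rceil$. We use Lemma 5.1 $O(K)$ times. We allot failure probability $\xi/2$ to these uses and $\xi/2$ to Theorem 4.3.

*The subspace.* To test a point $\mu$, check by Cholesky factorization whether some unit $u\in\mathcal U_\mu$ has $u^*T(\mu)u\ge\epsilon_1$. If the test fails, then $\theta_1(T(\mu))\le2\epsilon_1$. Choose $\alpha$ as in Theorem 4.4, using this test, and put $\beta=1$. Then (4.7) holds.

Suppose first that $\alpha<1$. Then Proposition 2.2 applies, and we use its functions $g$, $B$ and $\chi$. Starting with $\nu_0=\alpha$, choose $\nu_i$ as follows. If $g(1)\le4g(\nu_{i-1})$, set $\nu_i=1$ and stop. Otherwise, $K$ bisection steps find $\nu_i>\nu_{i-1}$ with
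$$2g(\nu_{i-1})\le g(\nu_i)\le4g(\nu_{i-1}).$$
Since $g(\alpha)\ge\epsilon_1$ and $g\le1$, there are $O(\log(1/\epsilon_1))$ such points.

Let $\mathcal U=\sum_i\mathcal U_{\nu_i}$, enlarged if necessary so that its dimension $p$ is at least $q$. Then $p=\widetilde O(q)$. Let $U$ be an orthonormal basis of $\mathcal U$, and let $T_\perp(\mu)$ be the compression of $T(\mu)$ to $\mathcal U^\perp$.

For $\mu\in[\nu_{i-1},\nu_i]$ and a unit vector $z\perp\mathcal U$, Proposition 2.2 and Lemma 5.1(a) give
$$\frac{\gamma}{8g(\nu_{i-1})}\le-z^*B(\nu_i)z\le-z^*B(\mu)z\le\chi(\mu)\le\chi(\nu_{i-1})\le\frac1{g(\nu_{i-1})}.$$
Also $g(\mu)\chi(\mu)=|\theta_n(T(\mu))|\ge\gamma$. Hence the computable number $a(\mu)=g(\mu)/g(\nu_{i-1})$ satisfies
$$\tfrac18\gamma\,a(\mu)I\le-T_\perp(\mu)\le a(\mu)I,\qquad a(\mu)\ge\gamma,\qquad g(\mu)\ge\gamma\epsilon_1. \tag{5.2}$$
If $\alpha=1$, take a $q$-dimensional $\mathcal U\supset\mathcal U_1$ and put $a=g=1$. Then (5.2) holds at the single point $\mu=1$.

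*The Schur complement.* Suppressing $\mu$, define
$$V=U-T_\perp^{-1}(I-UU^*)TU,\qquad\Sigma=U^*TV .$$
Then $U^*V=I$ and $TV=U\Sigma$. By (5.2), $\|T_\perp^{-1}\|\le8\gamma^{-2}$, so $\|V\|$ and $\|\Sigma\|$ are at most $9\gamma^{-2}$. Moreover,
$$y^*\Sigma y=(Vy)^*T(Vy)=\max\{x^*Tx:\ U^*x=y\}. \tag{5.3}$$
It follows that $\Sigma/g$ inherits (2.4) from $B$, with the same $\chi$. Formula (5.3) also gives $T\le U\Sigma U^*$. Together with $\|Vy\|\ge\|y\|$ and the Courant–Fischer theorem, this shows that, for $t\ge0$ and $j\le p$,
$$\theta_j(\Sigma)\le t\ \Rightarrow\ \theta_j(T)\le t,\qquad\theta_j(\Sigma)\ge-t\ \Rightarrow\ \theta_j(T)\ge-t. \tag{5.4}$$

Put $D=10/(\gamma^3\epsilon_1)$, choose the least $m$ with $h\le\epsilon_1/D$, and let $\zeta=h/p$. In the definition of $V$, replace $T_\perp^{-1}$ by the polynomial of the Chebyshev iteration for the interval in (5.2). That interval has condition number $8/\gamma$. Degree $\widetilde O(\gamma^{-1/2})$ therefore gives a matrix $\widehat V$ with $U^*\widehat V=I$ and $\|\widehat V-V\|\le\zeta$. The matrix $\widehat\Sigma=U^*T\widehat V$ is Hermitian and lies within $\zeta$ of $\Sigma$.

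*The eigenvalues.* Let $A=\widehat\Sigma/(Dg)$ and $A^\circ=\Sigma/(Dg)$. Since $Dg\ge10\gamma^{-2}$, both have norm at most $1$, and $\|A-A^\circ\|\le\zeta$. By (3.2), $\operatorname{dist}(A(\mu),A^\circ(\mu))\le2$ for every $\mu$. Theorem 3.3 applies to $A^\circ$. By the triangle inequality, Theorem 4.3 applies to $A$, with order $p$ and $\ell=\widetilde O(p)$.

A block product with $A$ takes $\widetilde O(\gamma^{-1/2})$ block products with $T$ of width $\widetilde O(q)$, and as many multiplications by $U$ and $U^*$. This gives the cost bounds.

Since $2hDg+\zeta\le3\epsilon_1$, Theorem 4.3(a), (5.4) and (4.7) give $\theta_j(T(\mu_j^-))\le3\epsilon_1$ and $\theta_j(T(\mu_j^+))\ge-3\epsilon_1$ for $j\in\mathcal I$. Thus (4.8) holds with $\hat\lambda_j=\mu_j^-$.

*The eigenvectors.* Fix $\mu=\hat\lambda_{\mathcal C}$, and put $t=4\epsilon_1+\Lambda\Delta_{\mathcal C}$. Let $Y$ be the output of Theorem 4.3(b) for the pair $(\mu,|\mathcal C|)$. Let $X_{\mathcal C}$ be an orthonormal basis of the range of $\widehat VY$. We show that $\|TX_{\mathcal C}\|=O(\gamma^{-3}\sqrt t)$, which proves (ii) if $c_0$ is small enough. Since $\|T\|\le1$, we may assume that $t\le\gamma^2/16$.

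There is a subspace of dimension $|\mathcal C|$ on which $\|Tx\|\le t\|x\|$. For $x$ in this subspace and $y=U^*x$, we have
$$x-Vy=T_\perp^{-1}(I-UU^*)Tx,\qquad\Sigma y=V^*Tx .$$
The first identity gives $\|x\|\le2\|V\|\|y\|$, so $x\mapsto y$ is injective. The second then gives $\|\Sigma y\|\le162\gamma^{-4}t\|y\|$. Hence $\widehat\Sigma$ has $|\mathcal C|$ singular values of size $O(\gamma^{-4}t)$.

Theorem 4.3(b) now yields $\|Y^*|\widehat\Sigma|Y\|=O(\gamma^{-4}t)$. Since $\|\widehat\Sigma\|\le10\gamma^{-2}$, we obtain
$$\|T\widehat VY\|\le\|\widehat\Sigma Y\|+2\zeta=O(\gamma^{-3}\sqrt t).$$
Finally, $\|\widehat Vy\|\ge\|y\|$ for all $y$, so orthonormalization does not increase this bound. □

## 6. Lower bounds.

We first record an elementary reduction, which concerns linear problems only. It shows that the exponent in Theorem 4.4 cannot be lowered without a faster method for approximate matrix multiplication.

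**Proposition 6.1.** *Let $X,Y\in\mathbb C^{n\times n}$ have norm at most $1$, and let $0<t\le1/(10n)$. Eigenpairs of one linear problem of order $3n$, accurate in the sense of Theorem 4.4 with $\epsilon=t^3$, give every column of $XY$ with error $O(nt)$, using $O(n^2)$ further operations.*

*Proof.* Put $a_i=1+i/n$ and $T(\mu)=((6\mu-3)I-H)/6$, where
$$H=\begin{bmatrix}\operatorname{diag}(a_i)&tY^*&0\\tY&0&tX^*\\0&tX&0\end{bmatrix}.$$
For each $i$, the matrix $H$ has an eigenvalue $\lambda=a_i+O(t)$ that is separated from the others by at least $1/(2n)$. Its eigenvector, scaled to have $i$-th entry $1$, is $(x,y,z)=(e_i,0,0)+O(nt)$.

The last two block rows give $\lambda^2z=t^2(XYx+XX^*z)$. Therefore $a_i^2t^{-2}z=XYe_i+O(nt)$. The computed eigenvector has error $O(n\epsilon)$, which adds $O(n\epsilon t^{-2})=O(nt)$. □

Theorem 4.4 uses $\widetilde O(n)$ matrix-vector products in all. We show next that this is impossible without the variational principle, even for well-conditioned eigenvalues.

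We use [3, Theorem 3.1]. Let $Z=GG^T/n$, where $G$ is a real standard Gaussian matrix of order $n$. There are constants $p_0,C_1>0$ such that the following hold for all large $n$.

- Every randomized adaptive algorithm making at most $n/2$ real products with $Z$ estimates $\theta_n(Z)$ with error at least $1/(4n^2)$, with probability at least $p_0$.
- The event $\mathcal E=\{\theta_n(Z)\le C_1n^{-2},\ \|Z\|<5\}$ has probability at least $1-p_0/2$.

In particular, the error probability conditional on $\mathcal E$ is at least $p_0/2$.

**Theorem 6.2.** *Consider real symmetric, piecewise linear functions $T$ that satisfy (2.2) with $\Lambda=n$ and have at most $n$ eigenvalues. Require every eigenvalue to be simple, with $|v^TT'(\lambda)v|\ge1$ for its unit eigenvector $v$. There are constants $c,\xi_0>0$ such that the following holds for large $n$. Suppose that a randomized algorithm accesses $T$ only through products $T(\mu)y$ and, for every such $T$, finds the spectrum within Hausdorff distance $n^{-4}$ with probability at least $1-\xi_0$. Then it needs at least $cn^2$ products in the worst case.*

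*Proof.* Put $t=2C_1n^{-2}$ and $k=\lfloor p_0n/(64(1+C_1))\rfloor$. Divide $[0,1]$ into $k$ equal cells. Let $Z_1,\dots,Z_k$ be independent copies of $Z$ conditioned on $\mathcal E$. On cell $i$, let $s(\mu)$ rise linearly from $0$ at the endpoints to $1$ at the center, and define
$$T(\mu)=\tfrac16\big[-(1-s(\mu))I+s(\mu)(tI-Z_i)\big].$$
Then (2.2) holds with $\Lambda=n$.

The eigenvalues in cell $i$ are the points where $s(\mu)=1/(1+t-\theta)$ for an eigenvalue $\theta\le t$ of $Z_i$. Almost surely they are simple and avoid the center, and they satisfy $|v^TT'v|\ge k/3\ge1$. They all lie near the center, and the first of them corresponds to $\theta_n(Z_i)$. A correct output therefore determines every $\theta_n(Z_i)$ within $O(n^{-3})$.

To count the eigenvalues, let $Z'$ be a principal submatrix of $Z$ of order $n-2$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E\operatorname{tr}Z'^{-1}=n(n-2)$. By interlacing, the expected number of eigenvalues of $Z$ in $[0,t]$ is at most $2+tn^2=2+2C_1$. Conditioning on $\mathcal E$ at most doubles this number. So $T$ has on average at most $8k(1+C_1)\le p_0n/8$ eigenvalues. By Markov's inequality, it belongs to the stated class except with probability $p_0/8$.

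Take $\xi_0=p_0/8$, and suppose that $Q\le p_0kn/32$ products suffice. On any input, stop the algorithm after $Q$ products. Given an unknown $Z$ conditioned on $\mathcal E$, place it in a uniformly random cell, sample the other cells, and run the algorithm.

The chosen index is independent of the resulting function $T$. Hence that cell receives more than $n/4$ products with probability at most $4Q/(kn)\le p_0/8$. We abort before this happens. Each complex product costs two real ones, so we use at most $n/2$ real products with $Z$. We obtain $\theta_n(Z)$ with error below $1/(4n^2)$, except with probability $3p_0/8<p_0/2$. This is a contradiction. □

Each product returns $n$ numbers. In this access model, the problem of Theorem 6.2 therefore takes at least cubic time, whatever the value of $\omega$.

## 7. Conclusion.

For Lipschitz problems in split form with a fixed number of terms, the variational principle makes the computation of all eigenpairs nearly as cheap as one matrix multiplication. The reason is that an indefinite preconditioner can be carried across the spectrum by corrections of nearly linear total rank, and these corrections can be computed in blocks. Under the gap condition (5.1), the same construction gives a large-scale eigensolver with the iteration count of conjugate gradients and the overhead of orthogonalization, up to logarithmic factors.

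These are complexity results in exact arithmetic. The powers of the logarithms are high, and we have neither implemented the algorithms nor analyzed their rounding errors. We make no claim about the convergence rates of the PCG methods in [19] themselves.

## Appendix

**1. Proof of Lemma 3.1.**

*Proof.* Write $h_k=2^{-k}$. Then $W_t(A)=w_t(A)$, where
$$w_t(x)=1+\sum_{k=1}^t\frac{h_k}{x^2+h_k^2}.$$
The $k$-th term is at most $2^k$, and each term is at most twice the one before it, including the initial $1$. This proves (i).

Put $y=(x^2+h_t^2)^{1/2}$. We claim that
$$\frac{2}{5y}\le w_t(x)\le1+\frac4y. \tag{A.1}$$
For the upper bound, the $k$-th term is at most $\min\{h_k/y^2,\,1/h_k\}$. The terms with $h_k\le y$ sum to at most $2/y$, and so do the others.

The lower bound is clear if $t=0$ or $|x|\ge\frac12$. Otherwise, if $|x|\le h_t$, the last term is at least $1/(\sqrt2\,y)$. In the remaining case, some $k\in\{1,\dots,t\}$ has $|x|\le h_k<2|x|$, and that term is at least $2/(5|x|)$. This proves (A.1), and (ii) follows.

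For (iii), let $R_k=(A_s-\mathrm ih_kI)^{-1}$, so that $\dot W=-\sum_{k\le t}\operatorname{Im}(R_k\dot A_sR_k)$. The matrices $R_k$ and $W$ commute, and $\|W^{-1}R_k\|\le\frac52$ by (A.1). Moreover,
$$W^{-1/2}R_k\dot A_sR_kW^{-1/2}=(W^{-1}R_k)\,(W^{1/2}\dot A_sW^{1/2})\,(R_kW^{-1}).$$
Summation gives (iii) in both norms, since $25t/4\le\Gamma$.

For (iv), let $A_s=A+s(Q-A)$. As long as $W_t(A_s)\le2W_t(A)$, we have $\|Q-A\|_{W_t(A_s)}\le2d$. Part (iii) then gives
$$\Big|\frac d{ds}\ln\big(x^*W_t(A_s)x\big)\Big|\le2\Gamma d\le\frac12\qquad(x\ne0).$$
Since $e^{1/2}<2$, the condition persists up to $s=1$. Integration proves (iv). □

**2. Proof of Lemma 4.1.**

*Proof.* Let the columns of $V$ be $b$ leading right singular vectors of $M$. Then $V^*\Omega$ is a Gaussian matrix of order $b$. By [6], its smallest singular value is at most $a$ with probability $1-e^{-ba^2}\le na^2$. By Markov's inequality, $\|\Omega\|\ge a$ with probability at most $n^2/a^2$. Hence, with probability at least $1-\xi_1$,
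$$\|\Omega\|\,\|(V^*\Omega)^{-1}\|\le2n^{3/2}/\xi_1\le\kappa-1 .$$

For (a), write $M^*x=Vc+z$ with $V^*z=0$. Then $\|z\|\le\sigma_{b+1}(M)$. From $\Omega^*M^*x=0$ we get $\Omega^*Vc=-\Omega^*z$, so $\|c\|\le(\kappa-1)\|z\|$.

For (b), let $y=\Omega c$. Then $\|My\|\ge\sigma_b(M)\|V^*\Omega c\|\ge\kappa^{-1}\sigma_b(M)\|y\|$. □

**3. Proof of Lemma 5.1.**

*Proof.* Let $\varphi$ be the Chebyshev polynomial of degree $k$, transplanted to $[-1,-\gamma]$. Then $|\varphi|\le1$ on that interval, and $\varphi(x)\ge\frac12(1+\sqrt\gamma)^k$ for $x\ge-3\gamma/4$. Choose $k=O(\gamma^{-1/2}\log(\kappa/\epsilon_1))$ so that this lower bound is at least $\kappa/\epsilon_1$.

Put $M=\varphi(T(\mu))$ and $\mathcal U_\mu=\operatorname{range}(M\Omega)$, where $\Omega$ is $n\times q$ Gaussian. By (5.1), $\sigma_{q+1}(M)\le1$. Lemma 4.1(a) gives $\|Mx\|\le\kappa$ for every unit $x\perp\mathcal U_\mu$. The component of $x$ along eigenvalues of $T(\mu)$ that are at least $-3\gamma/4$ therefore has norm at most $\epsilon_1$. Thus
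$$x^*T(\mu)x\le-\tfrac34\gamma+2\epsilon_1^2\le-\gamma/2,$$
which is (a).

If $\theta_1=\theta_1(T(\mu))\ge0$, the same bound shows that a unit eigenvector for $\theta_1$ has the form $y+z$, with $y\in\mathcal U_\mu$, $z\perp\mathcal U_\mu$ and $\|z\|\le\epsilon_1$. Then
$$y^*(\theta_1I-T(\mu))y=z^*(\theta_1I-T(\mu))z\le2\epsilon_1^2\le\epsilon_1\|y\|^2 .$$
So $u=y/\|y\|$ satisfies (b). □
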